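# Online Parameter Identification of Generalized Non-cooperative Games under Arbitrary Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noisy equilibria are needed to identify the cost parameters of a generalized non-cooperative game. The game need not be monotone, an adversary may choose which equilibrium is played, and noise with a known law hides which constraints are active. We remove the Karush–Kuhn–Tucker multipliers by a polynomial weight and then remove the noise by exact deconvolution. The resulting online algorithm solves one convex problem per round and never computes an equilibrium. Under an excitation condition, its parameter error after $K$ rounds is of order $K^{-1/2}$. For polynomial costs and affine constraints, we find the worst-case sample complexity up to subpolynomial factors in the exponent. It is polynomial for variational equilibria with independent, well-conditioned constraint gradients, and it is $\exp(c^{1\pm o(1)})$ when the number of constraints exceeds their rank by $c$. For arbitrary generalized Nash equilibria, with $m$ constraints of rank $r$ per player and accuracy $\varepsilon\ge e^{-m}$, it is
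$$\exp\Big(m^{\pm o(1)}\sqrt{m\,(r+\ln(1/\varepsilon))}\Big).$$
The lower bounds hold for every estimator and every fixed level of Gaussian noise. The last one holds even for strongly monotone quadratic games with independent constraint gradients.

**Keywords:** Parameter identification; generalized non-cooperative game; equilibrium selection; errors in variables; sample complexity.

## 1. Introduction

Games with shared constraints describe markets and networks in which several agents draw on common resources. Such a generalized non-cooperative game (GNCG) often has a continuum of generalized Nash equilibria (GNEs), even when it is strongly monotone. An observer rarely knows how the players choose among them.

Chen, Lei, Qi and Hong [1] posed the problem of identifying the costs of a GNCG from a stream of noisy equilibria. They assume that the equilibria are variational and that the constraint gradients are linearly independent, but they do not assume monotonicity. They prove $O(\sqrt K)$ regret for a Karush–Kuhn–Tucker (KKT) residual evaluated at the noisy observations. Small regret for this loss does not imply identification: Section 5 shows that the loss is biased in their own market model.

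Two questions therefore remain. Can the true parameter be recovered in this setting? What does it cost to drop either of the two assumptions? Both questions involve the same obstacle. The parameter does not determine the equilibrium that is played, so there is no regression function to fit. The first-order conditions do constrain the parameter, but they depend on an active set that the noise conceals.

### 1.1. Literature Review

Residual estimators were developed for convex programs [2], variational inequalities [3] and jointly convex games [4]. Aswani, Shen and Siddiq [5] showed that the first two are inconsistent under observation noise. Their own estimator is NP-hard to compute in general, and its parameter consistency is proved for almost surely unique solutions. Feik, Pinson and Paccagnan [6] relate a convex suboptimality loss to prediction error under strong monotonicity, and leave GNEs to future work.

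The closest recursive results are [7, 8]. Zhang et al. [7] prove strong consistency of bias-corrected least squares for unconstrained linear-quadratic dynamic games with a unique equilibrium and known noise covariance. Vasileiou, Zhang and Zhang [8] allow interval constraints in monotone games, and discard boundary equilibria by inspecting exactly observed actions. Unrestricted equilibrium selection is a classical theme in the econometrics of finite games [9]. We know of no earlier rate or lower bound that combines arbitrary selection, noisy actions and hidden active sets.

Several of our tools are borrowed. Unbiased estimation of polynomials is standard in measurement-error models [10], and polynomial elimination of multipliers is used to compute GNEs [11]. The scalar polynomial in Appendix A is a standard approximation of the NOR function [12, 13]. Appendix B adapts Špalek's dual polynomial [14], the idea of correcting a tensor product of dual polynomials [15], and a reduction from parity to connectivity [16]. Lower bounds by moment matching appear in functional estimation [17] and population recovery [18].

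### 1.2. Contributions

- We give an online algorithm that identifies the parameter under adaptively chosen signals and equilibria. In the setting of [1], with a known noise law and excitation, it is strongly consistent. It has rate $K^{-1/2}$ when the costs and constraints are polynomial (Theorem 1 and Corollary 1).
- For affine constraints, we bound its sample size and work for both variational equilibria and arbitrary GNEs. Both bounds are polynomial under the two assumptions of [1], with the rank assumption taken quantitatively (Theorem 2).
- We prove nearly matching lower bounds. Dropping either assumption alone makes the sample complexity superpolynomial, whatever computation is allowed (Theorem 3).

### 1.3. Paper Organization and Notation

*Paper Organization.* Section 2 states the problem, Section 3 gives the algorithm, and Section 4 proves the upper and lower bounds. Section 5 works out a market example, and Section 6 concludes. Three propositions are proved in the Appendices.

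*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the total variation norm of a signed measure $\nu=\nu^+-\nu^-$. For a polynomial $p$ in $x$, $|p|_1$ is the sum of the absolute values of its coefficients. A measure *annihilates* $p$ if it integrates $p$ to zero. The point mass at $t$ is $\delta_t$.

## 2. Problem Statement

### 2.1. Generalized Non-cooperative Game

There are $N$ players with joint strategy $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^n$. Given a signal $u$, player $v$ minimizes $f_v(x,u,\theta)$ over $x_v$, subject to
$$x\in X(u)=\{x:\ s_j(x,u)\ge0\ (1\le j\le M),\ g(x,u)=0\}.$$
We call $s_j$ a *slack*. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$. Write $F=\mathrm{col}(\nabla_{x_v}f_v)$.

A point $x\in X(u)$ is a GNE if no player gains from a feasible unilateral deviation. It is a *variational equilibrium* if $F(x,u,\theta)^T(x'-x)\ge0$ for all $x'\in X(u)$.

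**Assumption 1.** We have $F(x,u,\theta)=\Phi(x,u)\theta+\phi(x,u)$, where $\Phi$ and $\phi$ are known polynomials in $x$ of degree at most a fixed $q$. The functions $s_j$ and $g$ are known and affine in $x$. Their dependence on $u$ is measurable and otherwise arbitrary.

Nonlinear constraints and nonpolynomial costs are treated in Corollary 1.

To handle both equilibrium notions together, we divide $x$ into *blocks*. For arbitrary GNEs the blocks are the players. For variational equilibria all of $x$ is one block. From now on $v$ indexes blocks, and $F_v,\Phi_v$ are the corresponding rows. We often suppress $u$.

Let $\mathcal T_v$ be the space of directions in block $v$ that preserve $g$. Let $\mathcal M_v$ consist of the $j$ for which $\nabla_{x_v}s_j$ has a nonzero projection on $\mathcal T_v$, and let $a_{vj}$ be that projection scaled to unit length. For a set $J$ of constraints, let $P_v(J)$ be the orthogonal projector onto
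$$\{z\in\mathcal T_v:\ a_{vj}^Tz=0\ \text{ for all } j\in J\cap\mathcal M_v\}.$$
Fix a margin $\gamma\in(0,1]$, and put
$$J_0(x)=\{j:s_j(x)=0\},\qquad J_\gamma(x)=\{j:s_j(x)<\gamma\}.$$
Every vector in the range of $P_v(J_0(x))$ is a feasible direction with either sign. Hence every equilibrium for $\theta$ satisfies
$$P_v(J_0(x))\,F_v(x,u,\theta)=0\quad\text{for all }v.\tag{1}$$

Four numbers describe the constraints, uniformly over blocks and signals:

- $m\ge1$ bounds $|\mathcal M_v|$.
- $r\in[1,m]$ bounds the rank of $(a_{vj})_{j\in\mathcal M_v}$.
- The *redundancy* $c\le m$ bounds $|\mathcal M_v|$ minus that rank.
- $\kappa\ge1$ is such that, in every linearly independent subfamily of $(a_{vj})_j$, each vector has distance at least $1/\kappa$ from the span of the others.

For variational equilibria, the rank assumption of [1] gives $c=0$.

### 2.2. Online Parameter Identification under Arbitrary Selection

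In round $k$, a signal $u^k$ and an equilibrium $x^k$ for the true parameter $\theta^*\in\Theta$ are chosen. The choice may be random and may depend on $\theta^*$ and on the whole past. The observer receives $u^k$ and $y^k=x^k+e^k$.

**Assumption 2.** Conditionally on the past and on $(u^k,x^k)$, the noise $e^k$ has a fixed known law. Its coordinates may be dependent.

The information in the noiseless equilibria is measured by
$$\mathcal I_K=\frac1K\sum_{k=1}^K\sum_v\Phi_v(x^k,u^k)^T\,P_v(J_\gamma(x^k))\,\Phi_v(x^k,u^k).$$

**Remark 1.** Positivity of $\mathcal I_K$ is the natural excitation condition. For a given sample and small enough $\gamma$, we have $J_\gamma(x^k)=J_0(x^k)$. If then $\mathcal I_K\vartheta=0$, each $\Phi_v\vartheta$ lies in the span of the active constraint gradients. With convex costs and strictly positive active multipliers, all the $x^k$ remain equilibria for $\theta^*+t\vartheta$ when $|t|$ is small. Even noiseless data cannot distinguish these parameters.

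**Definition 1.** Let $\alpha,\varepsilon\in(0,1]$. An estimate $\theta^{K+1}$ based on $K$ rounds is *$(\alpha,\varepsilon)$-accurate* if
$$\Pr\big(\mathcal I_K\succeq\alpha I\ \text{ and }\ \|\theta^{K+1}-\theta^*\|>\varepsilon\big)\le\tfrac14$$
for every $\theta^*$ and every choice of signals and equilibria allowed by the assumptions. The *sample complexity* $K^*(\alpha,\varepsilon)$ is the least $K_0$ such that accurate estimates exist for all $K\ge K_0$.

## 3. Online Parameter Identification Algorithm

### 3.1. A Loss Function without Multipliers

The projector in (1) is discontinuous in $x$. We replace it by a polynomial.

**Definition 2.** A symmetric matrix polynomial $W_v(x)$, which may depend on $u$, is an *$\eta$-weight* if the following hold whenever all slacks at $x$ lie in $[0,1]$:

- (W1) $W_v(x)\succeq P_v(J_\gamma(x))$.
- (W2) $\|W_v(x)f\|\le\eta\|f\|$ for every $f$ with $P_v(J_0(x))f=0$.

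Put $W=\mathrm{diag}(W_v)$ and consider the loss $F^TWF$. Half its gradient in $\theta$ is $A\theta+\psi$, where
$$A=\Phi^TW\Phi,\qquad\psi=\Phi^TW\phi.$$
By (W2), this gradient is nearly zero at $\theta^*$, whichever equilibrium is played. By (W1), the loss retains the information in $\mathcal I_K$.

To remove the noise, define $(\mathcal Ep)(x)=\mathbb E\,p(x+e)$ for polynomials $p$. The operator $\mathcal E-I$ lowers the degree, so $\mathcal E$ has the inverse
$$\mathcal D=\sum_{i\ge0}(I-\mathcal E)^i,$$
and the sum is finite on each polynomial. Thus
$$\mathbb E\,(\mathcal Dp)(x+e)=p(x)\quad\text{for every }x.\tag{2}$$
Only the noise moments of order at most $\deg p$ enter $\mathcal Dp$.

### 3.2. The Algorithm

**Algorithm 1.** Start from $\hat A_0=0$ and $\hat\psi_0=0$. In round $k=1,2,\dots$:

1. Observe $(y^k,u^k)$ and form the polynomials $A(\cdot,u^k)$ and $\psi(\cdot,u^k)$.
2. Apply $\mathcal D$ entrywise and update
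$$\hat A_k=\tfrac{k-1}k\hat A_{k-1}+\tfrac1k(\mathcal DA)(y^k,u^k),\qquad
\hat\psi_k=\tfrac{k-1}k\hat\psi_{k-1}+\tfrac1k(\mathcal D\psi)(y^k,u^k).$$
3. Output $\theta^{k+1}\in\arg\min_{\theta\in\Theta}\|\hat A_k\theta+\hat\psi_k\|^2$.

Step 3 is convex even if $\hat A_k$ is indefinite. Only $O(d^2)$ numbers are carried between rounds.

## 4. Theoretical Analysis

### 4.1. Assumptions and Preliminary Results

A single number $B$ measures the size of the problem. Constants $C$ depend only on $q$ and may change between occurrences.

**Assumption 3.** A known $B\ge3$ bounds $n$, $d$, $m$, the total number of constraints, $\kappa$ and $1/\gamma$. It also bounds $\|\theta\|$ on $\Theta$, every $\|x^k\|_\infty$, and $|p|_1$ whenever $p$ is a slack or an entry of $\Phi$ or $\phi$. The noise satisfies $\|e_i\|_{L^t}\le Bt$ for $t\ge1$. The slacks are scaled so that $s_j(x^k,u^k)\le1$.

**Proposition 1.** Let $\deg p\le D$ with $D\ge1$, and let $\|x\|_\infty\le B$. Then
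$$\|(\mathcal Dp)(x+e)\|_{L^2}\le2(3BD^2)^D|p|_1.$$

*Proof.* Let $R=3BD^2$ and $|p|_R=\sum_\beta|p_\beta|R^{|\beta|}$. By Hölder's inequality, a noise moment of order $i\le D$ is at most $(BD)^i$ in absolute value. Hence, for $|\beta|\le D$,
$$|(\mathcal E-I)x^\beta|_R\le(R+BD)^{|\beta|}-R^{|\beta|}\le(e^{1/3}-1)R^{|\beta|}\le\tfrac12R^{|\beta|}.$$
It follows that $|\mathcal Dp|_R\le2|p|_R\le2R^D|p|_1$. Hölder's inequality also gives $\|(x+e)^\beta\|_{L^2}\le(B+2BD)^{|\beta|}\le R^{|\beta|}$. Summing over monomials proves the claim. ∎

The cost of the noise is therefore governed by the degree of the weight.

**Proposition 2.** Under Assumptions 1 and 3, each block has

1. a $0$-weight of degree at most $D=c+1$;
2. for each $\eta\in(0,1]$, an $\eta$-weight of degree at most
$$D=O\Big(\gamma^{-1}\sqrt{m\,(r+\ln(1/\eta))}\ \ln^{5/2}(2m)\Big).$$

In both cases the entries have $|\cdot|_1$-norm at most $B^{CD}$ and can be computed in $B^{CD}$ arithmetic operations.

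*Proof.* See Appendix A. ∎

The lower bounds need two further results. The first constructs informative active sets that have the same low-order moments as a signed mixture of uninformative ones.

**Proposition 3.** Let $\ell,h\ge1$ be integers. There are at most $2\ell h$ binary *switches* $b=(b_i)$, a unit vector $w$, sets $\mathcal A_i=-\mathcal A_i$ of at most four unit vectors, a probability measure $\pi$ on the values of $b$, and a signed measure $\omega$ on these values, with the following properties. Write $\mathcal A(b)=\bigcup_{i:b_i=1}\mathcal A_i$.

1. The measure $\pi-\omega$ annihilates all polynomials of degree less than $\ell\sqrt h/41$.
2. On the support of $\omega$, the vector $w$ is a sum of distinct members of $\mathcal A(b)$.
3. Either of the following can be arranged.
   - *Type I.* The vectors lie in $\mathbb R$, $\|\omega\|\le3^\ell$, and $\pi=\delta_0$.
   - *Type II, for even $\ell$.* The vectors in the sets $\mathcal A_i$ are normalized incidence vectors of edges of a graph on $2\ell+2$ vertices, and $\|\omega\|\le3$. On the support of $\pi$, $\mathrm{dist}(w,\mathrm{span}\,\mathcal A(b))^2=1/(\ell+1)$.

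*Proof.* See Appendix B. ∎

The second shows that any fixed amount of Gaussian noise hides whether a small group of constraints has an active member.

**Proposition 4.**

1. If a signed measure $\nu$ on $[-\rho,\rho]$ annihilates all polynomials of degree at most $D$, then
$$\|\nu*\mathcal N(0,1)\|\le\|\nu\|\Big(\sum_{j>D}\rho^{2j}/j!\Big)^{1/2}.$$
2. Fix $\sigma>0$. For large $m$ there are an integer $n_0=m^{o(1)}$ and probability laws $Q_0,Q_1$ on $(\{0\}\cup[\frac12,1])^{n_0}$ such that
$$\|(Q_1-Q_0)*\mathcal N(0,\tfrac{\sigma^2}4I)\|\le m^{-3}.$$
Under $Q_0$ no coordinate is zero. Under $Q_1$ at least one coordinate is zero.

*Proof.* See Appendix C. ∎

### 4.2. Error Bound and Sample Complexity

**Theorem 1.** Let Assumptions 1–3 hold, and run Algorithm 1 with $\eta$-weights. Suppose the entries of $A$ and $\psi$ have degree at most $D\ge1$ and $|\cdot|_1$-norm at most $H$. Then, for every $K$,
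$$\lambda_{\min}(\mathcal I_K)\,\|\theta^{K+1}-\theta^*\|\le2Z_K+B^C\eta,\tag{3}$$
where
$$\|Z_K\|_{L^2}\le\frac{4B^2H(3BD^2)^D}{\sqrt K},\qquad Z_K=o\Big(\frac{\ln K}{\sqrt K}\Big)\ \text{almost surely}.$$
In particular, with $0$-weights, $\theta^{K+1}\to\theta^*$ almost surely on the event $\liminf_K\lambda_{\min}(\mathcal I_K)\sqrt K/\ln K>0$.

*Proof.* Let $A_K$ and $\psi_K$ be the averages of $A(x^k,u^k)$ and $\psi(x^k,u^k)$ over $k\le K$. Put
$$Z_K=B\|\hat A_K-A_K\|+\|\hat\psi_K-\psi_K\|.$$
By (2) and Assumption 2, the entries of $K(\hat A_K-A_K)$ and $K(\hat\psi_K-\psi_K)$ are martingales. By Proposition 1, their increments have variance at most $V^2$, where $V=2H(3BD^2)^D$. Bounding the operator norm by the Frobenius norm gives
$$\|Z_K\|_{L^2}\le(Bd+\sqrt d)V/\sqrt K\le2B^2V/\sqrt K.$$
After the $k$th increment is divided by $\sqrt k\ln(k+1)$, each martingale is bounded in $L^2$ and so converges. Kronecker's lemma gives the almost sure bound.

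For $\theta\in\Theta$, the vectors $\hat A_K\theta+\hat\psi_K$ and $A_K\theta+\psi_K$ differ by at most $Z_K$. Step 3 therefore yields
$$\|A_K\theta^{K+1}+\psi_K\|\le\|A_K\theta^*+\psi_K\|+2Z_K,$$
and hence
$$\|A_K(\theta^{K+1}-\theta^*)\|\le2\|A_K\theta^*+\psi_K\|+2Z_K.$$
The vector $A_K\theta^*+\psi_K$ is the average of $\Phi^TWF$ at $(x^k,u^k,\theta^*)$. By (1) and (W2), each term has norm at most $\eta\|\Phi\|\|F\|\le B^C\eta$. Finally, $A_K$ is symmetric and $A_K\succeq\mathcal I_K$ by (W1). This proves (3). ∎

**Theorem 2.** Let Assumptions 1–3 hold, and put
$$\Delta=\min\Big\{c+1,\ \ \gamma^{-1}\sqrt{m\big(r+\ln\tfrac1{\alpha\varepsilon}\big)}\,\ln^3B\Big\}.$$
With weights from Proposition 2, Algorithm 1 is $(\alpha,\varepsilon)$-accurate for all
$$K\ge B^{C\Delta}/(\alpha\varepsilon)^2.$$
Each round takes $B^{C\Delta}$ arithmetic operations and one convex least-squares solve over $\Theta$.

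*Proof.* Choose $\eta$ so that the last term of (3) is $\alpha\varepsilon/2$. Then $\ln(1/\eta)\le\ln(1/(\alpha\varepsilon))+C\ln B$. Use whichever weight of Proposition 2 has the smaller degree bound. That bound is at most $\min\{C\Delta,B+1\}$, so Theorem 1 gives $\mathbb EZ_K^2\le B^{C\Delta}/K$.

The event in Definition 1 forces $Z_K>\alpha\varepsilon/4$. Markov's inequality now gives the sample bound. Steps 1 and 2 act on a space of polynomials of dimension at most $B^{C\Delta}$, which gives the operation count. ∎

For variational equilibria with independent constraint gradients, $\Delta=1$, so both bounds are polynomial. They are also polynomial for mixed equilibria of bimatrix games, since a simplex has $c=1$ and $\kappa\le\sqrt2$. Computing an equilibrium of such a game is PPAD-hard [19].

The next result covers the nonlinear setting of [1].

**Corollary 1.** Suppose that $u$ ranges over a compact subset of a Euclidean space, and that $\Phi,\phi,s,g,\nabla_xs,\nabla_xg$ are continuous in $(x,u)$. Keep Assumption 2 and the bounds on $\Theta$, $x^k$ and the noise. Let the $x^k$ be variational equilibria, and let $G=[\nabla_xs,\nabla_xg]$ satisfy $G^TG\succeq B^{-2}I$ at each $(x^k,u^k)$. Define $\mathcal I_K$ using the gradients at these points.

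Then a version of Algorithm 1 converges to $\theta^*$ almost surely on the event $\liminf_K\lambda_{\min}(\mathcal I_K)>0$. If $\Phi,\phi,s,g$ are polynomials in $x$ with bounded degrees and coefficients, then (3) holds with $\eta=0$ and $\|Z_K\|_{L^2}=O(K^{-1/2})$.

*Proof.* For $S\subseteq\{1,\dots,M\}$, obtain $G_S$ from $G$ by deleting the columns $\nabla_xs_j$ with $j\in S$. Put
$$W=B^{2n}\sum_S\prod_{j\in S}\frac{s_j}\gamma\,\Big[\det(G_S^TG_S)I-G_S\,\mathrm{adj}(G_S^TG_S)\,G_S^T\Big].$$
The bracket is $I$ if $G_S$ has no columns. At $x^k$, it is the projector onto $\ker G_S^T$ multiplied by a number that is at least $B^{-2n}$. The term in which $S$ is the complement of $J_\gamma(x^k)$ gives (W1).

If $S$ meets $J_0(x^k)$, the product of slacks vanishes. Otherwise the bracket annihilates $F(x^k,u^k,\theta^*)$, by the KKT conditions. Thus $WF=0$ at every played equilibrium. For polynomial data, the proof of Theorem 1 applies unchanged.

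For continuous data, approximate $A$ and $\psi$ uniformly on the compact range of $(x,u)$ by polynomials. In round $k$ use approximants whose errors tend to zero so slowly that the bound in Proposition 1 is $O(k^{1/4})$. The averaged approximation errors tend to zero. The averaged martingale errors do so almost surely, because $\sum_kk^{1/2}/k^2<\infty$. Hence $Z_K\to0$, and (3) gives the claim. ∎

### 4.3. Lower Bounds

**Theorem 3.** Fix $\sigma>0$. Let the noise be $\mathcal N(0,\sigma^2I)$, and let $\gamma=1/2$ and $\Theta=[0,1]$. For all large $m$ there are quadratic games with a constant signal and costs convex in each player's own strategy, satisfying Assumptions 1–3 with $B=m^5$, as follows.

1. *Arbitrary GNEs.* Let $1\le r\le m$ and $e^{-m}\le\varepsilon\le1/3$. There is a $1$-strongly monotone game with linearly independent constraint gradients, in which each player faces at most $m$ constraints of rank at most $r$, such that
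$$\ln K^*\big(\tfrac1{8r},\varepsilon\big)\ge m^{-o(1)}\sqrt{m\,(r+\ln(1/\varepsilon))}.$$
2. *Variational equilibria.* There is a game with redundancy at most $m$ such that
$$\ln K^*\big(\tfrac1{8m},\tfrac13\big)\ge m^{1-o(1)}.$$

The $o(1)$ terms are uniform in $r$ and $\varepsilon$. The bounds hold even if the equilibria are drawn independently from one distribution.

*Proof.* We prove part 1 in five steps and then modify the game for part 2.

*Step 1: parameters.* Take $n_0,Q_0,Q_1$ from Proposition 4. Choose the type and the value of $\ell$ in Proposition 3 as follows.

- (i) If $r\ge\max\{6,\ln(1/\varepsilon)\}$, use Type II with the largest even $\ell\le\min\{(r-2)/2,\ m/(8n_0)\}$.
- (ii) Otherwise, if $\varepsilon>m^{-5}$, use Type I with $\ell=1$.
- (iii) Otherwise, use Type I with $\ell=\lfloor\min\{\log_3(1/(\varepsilon m^3)),\ m/(8n_0)\}\rfloor$.

In every case the vectors lie in a space of dimension at most $r$, and $\ell\ge m^{-o(1)}(r+\ln(1/\varepsilon))$. Put $h=\lfloor m/(8n_0\ell)\rfloor$ and $\Gamma=\ell\sqrt h/41$. Then
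$$m\ge\Gamma\ge m^{-o(1)}\sqrt{m\,(r+\ln(1/\varepsilon))}.\tag{4}$$

In cases (i) and (ii), put $\nu=\delta_{3\varepsilon}-\delta_0$. In case (iii), Markov's inequality for derivatives of polynomials gives
$$|p(3\varepsilon)-p(0)|\le3\varepsilon m^3\max_{|t|\le1/m}|p(t)|\qquad(\deg p\le m).$$
The Hahn–Banach and Riesz theorems then provide $\nu$ on $[-1/m,1/m]$ with $\|\nu\|\le3\varepsilon m^3$ such that $\delta_{3\varepsilon}-\delta_0-\nu$ annihilates these polynomials. In all cases $\nu$ has total mass zero, is supported in $[-1,1]$, and satisfies
$$\|\nu\|\le2,\qquad\|\nu\|\,\|\omega\|\le6.\tag{5}$$

*Step 2: the game.* For each switch $i$ and each $a\in\mathcal A_i$, create a group of $n_0$ indices $j$ with $a_j=a$. There are at most $8\ell hn_0\le m$ indices.

Player $0$ chooses $z$ and has cost $\frac12\|z-\theta w\|^2$. For each $j$, two further players choose scalars $\xi_j$ and $\xi_j'$, with costs $\frac12(\xi_j-3)^2$ and $\frac12(\xi_j'-3)^2$. The shared constraints are
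$$s_j=\xi_j-a_j^Tz\ge0,\qquad-\xi_j-\xi_j'\ge0.$$
The Jacobian of $F$ is the identity, and the constraint gradients are linearly independent.

To check $\kappa$, note that an independent family of incidence vectors forms a forest. For an edge of the forest, the indicator of one of the two components created by deleting it is orthogonal to all the other edges. Thus $\kappa\le\sqrt{2r}$.

For $|t|\le1$ and slack values $s_j\in[0,1]$, consider the profile
$$z=tw,\qquad\xi_j=t\,a_j^Tw+s_j,\qquad\xi_j'=-\xi_j.\tag{6}$$
Each scalar player wants to increase its action and is blocked by the second constraint. Player $0$ is optimal exactly when $(\theta-t)w$ lies in the cone generated by $\{a_j:s_j=0\}$.

Given the switches $b$, draw the slacks of each group belonging to switch $i$ from $Q_{b_i}$, independently across groups. Then $\{a_j:s_j=0\}=\mathcal A(b)$, and all other $s_j$ are at least $1/2$. Since $\mathcal A(b)$ is symmetric, (6) is a GNE whenever $t=\theta$ or $b\in\mathrm{supp}\,\omega$.

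*Step 3: two hypotheses.* Let $\Lambda=1+\frac12\|\nu\|\|\omega\|\le4$. Draw $(t,b)$ independently in each round from
$$\Pi_0=\frac{\delta_0\otimes\pi+(\nu\otimes\omega)^+}\Lambda\quad\text{if }\theta^*=0,\qquad
\Pi_1=\frac{\delta_{3\varepsilon}\otimes\pi+(\nu\otimes\omega)^-}\Lambda\quad\text{if }\theta^*=3\varepsilon.$$
These are probability measures because $\nu$ has mass zero. By Step 2, they produce only GNEs of the respective games.

A round drawn from the first summand contributes $\mathrm{dist}(w,\mathrm{span}\,\mathcal A(b))^2\ge1/r$ to $K\mathcal I_K$. Such a round has probability at least $1/4$. By Chebyshev's inequality, under either hypothesis,
$$\Pr\big(\mathcal I_K\ge1/(8r)\big)=1-O(1/K).\tag{7}$$

*Step 4: the observations are close in law.* We have
$$\Lambda(\Pi_1-\Pi_0)=(\delta_{3\varepsilon}-\delta_0-\nu)\otimes\pi+\nu\otimes(\pi-\omega).\tag{8}$$
Write (6) as $x=t\bar w+L(s)$, where $\|\bar w\|^2\le1+2m$ and $L(s)$ places $(s_j,-s_j)$ in the coordinates $(\xi_j,\xi_j')$. Split the noise into independent vectors $e',e''\sim\mathcal N(0,\sigma^2I/2)$, so that
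$$y=(t\bar w+e')+(L(s)+e'').$$
Each product measure in (8) is thereby mapped to a convolution of two signed measures. Its norm is at most the product of their norms.

The first term of (8) is nonzero only in case (iii). Apply Proposition 4(1) along $\bar w$, with $\rho=\sqrt2\|\bar w\|/(\sigma m)\le1$. For large $m$, this term contributes at most $4(2/(m+1)!)^{1/2}\le e^{-m}$.

For the second term, the law of $L(s)+e''$ given $b$ is a product $\bigotimes_i\mathcal K_{i,b_i}$, apart from coordinates that contain only noise. Each pair $(\xi_j,\xi'_j)$ is equivalent to one observation of $s_j$ with noise variance $\sigma^2/4$. A switch has at most four groups, so Proposition 4(2) gives, with room to spare,
$$\|\mathcal K_{i,1}-\mathcal K_{i,0}\|\le5m^{-3}.\tag{9}$$
Expand the product using $\mathcal K_{i,b_i}=\mathcal K_{i,0}+b_i(\mathcal K_{i,1}-\mathcal K_{i,0})$. The measure $\pi-\omega$ annihilates every term with fewer than $\Gamma$ factors $b_i$. There are at most $m^j$ terms with $j$ factors. By (5), the contribution is at most
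$$\|\nu\|\,\|\pi-\omega\|\sum_{j\ge\Gamma}(5m^{-2})^j\le16m^{-\Gamma}.$$
For large $m$, the two laws of one observation thus differ in norm by at most $2e^{-\Gamma}$.

*Step 5: conclusion.* Take $K=\lceil e^{\Gamma/2}\rceil$. The laws of the two samples differ in norm by at most $2Ke^{-\Gamma}=o(1)$. No estimate is within $\varepsilon$ of both $0$ and $3\varepsilon$. Together with (7), this shows that the two failure probabilities in Definition 1 sum to at least $1-o(1)$. One of them exceeds $1/4$, so $K^*>K$. Part 1 follows from (4).

*Part 2.* Use Step 1 with $r=m$ and $\varepsilon=1/3$, and the indices $j$ of Step 2. Player $0$ now chooses $(z,\xi)$ subject to $\xi_j\pm a_j^Tz\ge0$, with cost
$$(t-\theta)w^Tz+m^4\sum_j\xi_j'\xi_j.$$
The scalars $t$ and $\xi_j'$ are chosen by unconstrained players with zero cost. Each index gives two constraints and has its own coordinate $\xi_j$, so the redundancy is at most $m$.

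Also $\kappa\le\sqrt n$. Indeed, take a member of an independent subfamily of constraint gradients. If its index $j$ occurs only once, the unit vector of $\xi_j$ is orthogonal to all other members. The indices that occur twice form a forest. For such an index, take $z$ to be the indicator used in Step 2, and choose the coordinates of $\xi$ in $\{0,\pm1/\sqrt2\}$ so that $(z,\xi)$ is orthogonal to all other members. This vector has norm at most $\sqrt n$ and inner product $\pm1$ with the normalized member.

Replace (6) by
$$z=0,\qquad\xi_j=s_j,\qquad\xi_j'=m^{-4}\mathbf 1\{s_j=0\},$$
with $(t,b,s)$ drawn as before. Here $t,\theta\in\{0,1\}$. Player $0$ has cost zero, and any feasible deviation costs at least
$$(t-\theta)w^Tz+\sum_{j:s_j=0}|a_j^Tz|.$$
This is nonnegative if $t=\theta$. By Proposition 3(2), it is also nonnegative if $b\in\mathrm{supp}\,\omega$. The cost of player $0$ is linear in its own strategy and the other costs vanish, so the profile is a variational equilibrium.

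Step 3 is unchanged. In Step 4, the coordinates $\xi$ contribute at most $4m^{-3}$ to (9). The coordinates $\xi'$ of one switch move by at most $2\sqrt{n_0}\,m^{-4}$, which contributes at most $m^{-3}$ for large $m$. Hence (9) still holds, and Step 5 gives $\ln K^*\ge m^{1-o(1)}$. ∎

**Remark 2.** When $B$ is polynomial in $m$ and $\gamma=1/2$, Theorem 2 bounds the two values of $\ln K^*$ from above by
$$O\big(\sqrt{m(r+\ln(1/\varepsilon))}\,\ln^4m\big)\qquad\text{and}\qquad O(m\ln m),$$
respectively. Both lower bounds are therefore tight up to $m^{o(1)}$ in the exponent.

**Remark 3.** Part 1 separates the two equilibrium notions within a single game. Take $r=1$, so that all strategies are scalar. With arbitrary GNEs, constant accuracy under constant excitation needs $\exp(m^{1/2-o(1)})$ rounds. With variational equilibria, the same game has $c=0$ and $\kappa\le2$. Moreover, $\bar w$ is orthogonal to all constraint gradients, so $\mathcal I_K\ge1/(1+2m)$ always. Polynomially many rounds then suffice.

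## 5. A Nash–Cournot Example

### 5.1. Model

In the gas market of [1], the price is $a-\beta\mathbf 1^Tx$ with $\beta>0$, and company $v$ has unit cost $\theta_v$. Total supply must meet a demand $q_0$. Thus
$$F=\theta+\phi(x),\qquad\phi(x)=\beta(I+\mathbf 1\mathbf 1^T)x-a\mathbf 1,\qquad s(x)=\mathbf 1^Tx-q_0.$$
Let the noise be $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The following calculations are exact, and no simulation is used.

### 5.2. Bias and Its Correction

The loss of [1] is
$$\min_{\lambda\ge0}\big\{\|F-\lambda\mathbf 1\|^2+\lambda^2s^2\big\}=\|F\|^2-\frac{(\mathbf 1^TF)_+^2}{N+s^2},$$
with $F$ and $s$ evaluated at $y$. Suppose the constraint is slack at the true equilibrium. Then $F(y,\theta^*)$ is a centered nondegenerate Gaussian vector. The derivative of the expected loss at $\theta^*$ in the direction $\mathbf 1$ is
$$-2N\,\mathbb E\,\frac{(\mathbf 1^TF)_+}{N+s^2}<0.$$
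So the true costs do not minimize the expected loss.

For variational equilibria, the first weight of Proposition 2 is
$$W(x)=I-\tfrac1N\mathbf 1\mathbf 1^T+\tfrac{s(x)}\gamma I.$$
Algorithm 1 averages the quantities
$$(\mathcal DA)(y)=W(y),\qquad(\mathcal D\psi)(y)=W(y)\phi(y)-\frac{\sigma^2\beta(N+1)}\gamma\mathbf 1.$$
For arbitrary GNEs, the same formulas hold with $W(x)=(s(x)/\gamma)I$. Neither version has to decide whether the demand constraint was active in a given round.

## 6. Conclusion

The parameters of a GNCG can be identified online from noisy equilibria without monotonicity, uniqueness or a model of equilibrium selection. For affine constraints, the worst-case number of observations is governed by the degree of a polynomial weight that removes the multipliers. This degree is one for variational equilibria with independent gradients, and it grows roughly as $\sqrt{mr}$ for arbitrary GNEs.

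The upper bounds use the noise law. For polynomial games they use only finitely many of its moments. The case of an unknown noise law and the sharp dependence on a shrinking margin $\gamma$ are not settled here.

## Appendix A. Proof of Proposition 2

Fix a block and a signal, and omit $v$. All sets of constraints are intersected with $\mathcal M$. We first record a scalar approximation.

**Lemma 1.** For $0<\zeta\le1/e$, there is a polynomial $p$ of degree $O(\sqrt{m\ln(1/\zeta)}\,\ln(2m))$ with $p(0)=1$ and $0\le p(t)\le\zeta$ for $t=1,\dots,m$.

*Proof.* Let $h=\lceil\ln(1/\zeta)\rceil$. If $h\ge m$, take $p(t)=\prod_{i=1}^m(1-t/i)$. Otherwise let $l=\lceil\sqrt{mh}\ln(2em)\rceil$, let $T_l$ be the Chebyshev polynomial, and take the square of
$$\prod_{i=1}^h\Big(1-\frac ti\Big)\cdot\frac{T_l\big((m+h-2t)/(m-h)\big)}{T_l\big((m+h)/(m-h)\big)}.$$
This expression equals $1$ at $0$ and vanishes at $1,\dots,h$. For $h<t\le m$, the product has absolute value at most $m^h$, and the numerator has absolute value at most $1$. The denominator is at least
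$$\frac12\Big(\frac{\sqrt m+\sqrt h}{\sqrt m-\sqrt h}\Big)^l\ge\frac12e^{2l\sqrt{h/m}}\ge(em)^h.$$
The claim follows. ∎

*Proof of part 1.* Define
$$W(x)=m\kappa^2\sum_{S\subseteq\mathcal M,\ |S|\le c+1}\ \prod_{j\in S}\frac{s_j(x)}\gamma\ P(\mathcal M\setminus S).$$
Let $P(J_0)f=0$. If $S$ meets $J_0$, the product vanishes. Otherwise $J_0\subseteq\mathcal M\setminus S$, so $P(\mathcal M\setminus S)f=0$. This proves (W2) with $\eta=0$.

For (W1), let $I_0\subseteq J_\gamma$ index a basis of the vectors $a_j$ with $j\in J_\gamma$. Extend it to a basis, indexed by $I_1$, of all the $a_j$. Let $(w_j)_{j\in I_1}$ be the dual basis in their span. Then $\|w_j\|\le\kappa$.

For $j\in I_1\setminus I_0$, put $S_j=\{i:a_i^Tw_j\ne0\}$. We have $S_j\cap I_1=\{j\}$ and $S_j\cap J_\gamma=\emptyset$. So these sets are distinct, have at most $c+1$ elements, and have slack products at least $1$. Moreover,
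$$P(\mathcal M\setminus S_j)\succeq w_jw_j^T/\kappa^2.$$
Given $z$, let $z'=(P(J_\gamma)-P(\mathcal M))z$. Then $z'=\sum_{j\in I_1\setminus I_0}(a_j^Tz')w_j$, and
$$\|z'\|^2=z^Tz'\le\sqrt m\,\|z'\|\Big(\sum_{j\in I_1\setminus I_0}(w_j^Tz)^2\Big)^{1/2}.$$
The terms $S_j$ of $W$ therefore dominate $P(J_\gamma)-P(\mathcal M)$. The term $S=\emptyset$ dominates $P(\mathcal M)$, and all other terms are positive semidefinite. This proves (W1). There are at most $(m+1)^{c+1}$ terms, which gives the bounds on coefficients and work.

*Proof of part 2.* Apply Lemma 1 with $\zeta=\eta/(3(m+1)^r)$. For each $S\subseteq\mathcal M$ that indexes independent vectors, including $S=\emptyset$, define
$$\mathcal U(S)=\{j\in\mathcal M\setminus S:\ a_j\notin\mathrm{span}(a_i:i\in S,\ i<j)\}.$$
There are at most $(m+1)^r$ such sets $S$.

Scan a set $J$ in increasing order, and keep each vector that is independent of those already kept. By induction along the scan, the result is $S$ if and only if $S\subseteq J$ and $J\cap\mathcal U(S)=\emptyset$. For the indicator vector $b$ of $J$, put
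$$W^0(b)=\sum_S\ \prod_{j\in S}b_j\cdot p\Big(\sum_{j\in\mathcal U(S)}b_j\Big)\,P(S).$$
The set produced by the scan has coefficient $1$ and satisfies $P(S)=P(J)$. Every other coefficient lies in $[0,\zeta]$. Hence
$$P(J)\preceq W^0(b)\preceq P(J)+\tfrac\eta3I.\tag{10}$$
Using $b_j^2=b_j$, reduce $W^0$ to a multilinear polynomial of degree at most $D_0=r+\deg p$.

Let $l=\lceil\gamma^{-1}\ln(2m)\rceil$ and $\rho_j=(1-s_j(x))^l$, and define $W(x)=2W^0(\rho)$. Suppose the slacks lie in $[0,1]$. By multilinearity, $W(x)=2\,\mathbb E\,W^0(b)$, where the $b_j$ are independent Bernoulli variables with means $\rho_j$.

The corresponding random set $J$ always contains $J_0$, so (10) gives (W2). Each $j\notin J_\gamma$ has $\rho_j\le1/(2m)$. Thus $J\subseteq J_\gamma$ with probability at least $1/2$, and (10) gives (W1).

The degree is at most $D=lD_0$, which has the stated order. By Möbius inversion, the coefficient of $\prod_{j\in S}b_j$ in $W^0$ is a signed sum of $2^{|S|}$ values of $W^0$, each of norm at most $2$. There are at most $(m+1)^{D_0}$ coefficients, and $|\rho_j|_1\le(1+B)^l$. Each value of $W^0$ is a sum of at most $(m+1)^r$ explicit terms. The bounds on coefficients and work follow. ∎

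## Appendix B. Proof of Proposition 3

On $\{0,1\}^h$, let $U_t$ be the uniform law on the vectors with $t$ ones. Write $O=U_0$ and $U=U_1$.

**Lemma 2.** There is a signed measure $R$ on the nonzero vectors, with $\|R\|\le1/50$, such that $O-U-R$ annihilates all polynomials of degree at most $\sqrt{h/401}$.

*Proof.* Let $D=\lfloor\sqrt{h/401}\rfloor$. The mean under $U_t$ of a product of $j$ distinct coordinates is $\binom tj/\binom hj$. So the mean of a polynomial of degree at most $D$ is a polynomial in $t$ of degree at most $D$.

Extrapolate it to $t=0$ from the nodes $1$ and $401i^2$, $1\le i\le D$. The Lagrange coefficients satisfy
$$\lambda_0=\prod_{i=1}^D\Big(1+\frac1{401i^2-1}\Big),\qquad
|\lambda_i|=\frac1{401i^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{401i^2-1}.$$
Take $R=(\lambda_0-1)U+\sum_{i=1}^D\lambda_iU_{401i^2}$. Since $\sum_i(401i^2-1)^{-1}\le1/200$, its norm is at most $e^{1/200}-1+1/100<1/50$. ∎

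In a tensor product, $j$ factors that annihilate these polynomials together annihilate all polynomials of degree less than $j\sqrt{h/401}$. This follows by considering one monomial at a time.

*Type I.* Use $\ell$ sets of $h$ switches, with $w=1$ and $\mathcal A_i=\{\pm1\}$. Put
$$\pi=O^{\otimes\ell},\qquad\omega=\pi-(O-U-R)^{\otimes\ell}.$$
The measure $\omega$ has no mass at $0$ and has norm at most $3^\ell$. All the claims follow.

*Type II: the measures.* Use $\ell$ layers. Layer $i$ consists of two sets of $h$ switches, labelled $(i,0)$ and $(i,1)$. Call a set *on* if one of its switches equals $1$. On one layer define
$$G=\tfrac12(U\otimes O-O\otimes U),\qquad E=\tfrac12(U\otimes R-R\otimes U).$$
Then $\|G\|=1$ and $\|E\|\le1/50$. Exactly one set is on in the support of $G$, and both are on in the support of $E$. Moreover,
$$G-E=\tfrac12\big(U\otimes(O-U-R)-(O-U-R)\otimes U\big)$$
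annihilates all polynomials of degree at most $\sqrt{h/401}$.

Let $l=\ell/2$. Write $\equiv$ for equality on polynomials of degree less than $\ell\sqrt h/41$, a number smaller than $(l+1)\sqrt{h/401}$. Integrated against such a polynomial, the measure
$$H(\tau)=\big(E+\tau(G-E)\big)^{\otimes\ell}$$
gives a polynomial in $\tau$ of degree at most $l$. Extrapolating to $1$ from the nodes $\tau_i=i/(50l)$, $0\le i\le l$, yields
$$G^{\otimes\ell}\equiv\sum_i\lambda_iH(\tau_i),\qquad\sum_i|\lambda_i|\le\sum_i\frac{(50l)^l}{i!\,(l-i)!}\le(100e)^l.$$

Write $H(\tau_i)=(\tau_iG+(1-\tau_i)E)^{\otimes\ell}=\tau_i^\ell G^{\otimes\ell}+H_i$. On the support of $H_i$, every layer has a set that is on, and some layer has two. Also
$$\tau_i^\ell+\|H_i\|\le(\tau_i+1/50)^\ell\le625^{-l}.$$
Since $100e/625<1/2$, moving the multiples of $G^{\otimes\ell}$ to the left gives $G^{\otimes\ell}\equiv\tilde H$. Here $\tilde H$ is a linear combination of the $H_i$ with $\|\tilde H\|\le1$.

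On the support of $G^{\otimes\ell}$, layer $i$ has exactly one set $(i,\beta_i)$ on, and the sign of the measure is $(-1)^{\sum\beta_i}$. Thus $G^{\otimes\ell}=\frac12(\pi_{\rm even}-\pi_{\rm odd})$, where the two probability measures are supported on even and odd patterns respectively. Put
$$\pi=\pi_{\rm odd},\qquad\omega=\pi_{\rm even}-2\tilde H.$$
Then $\pi\equiv\omega$ and $\|\omega\|\le3$.

*Type II: the vectors.* Take vertices $(i,j)$ with $0\le i\le\ell$ and $j\in\{0,1\}$, and let $\mathbf e_{i,j}$ be the corresponding unit vectors. Give each switch in the set $(i,\beta)$ the four vectors
$$\pm(\mathbf e_{i-1,j}-\mathbf e_{i,j\oplus\beta})/\sqrt2,\qquad j\in\{0,1\},$$
where $\oplus$ is addition modulo $2$. Let $w=(\mathbf e_{0,0}-\mathbf e_{\ell,0})/\sqrt2$.

On the support of $\omega$, one can choose a set $(i,\beta_i)$ that is on in each layer so that $\sum_i\beta_i$ is even. The corresponding edges contain a path from $(0,0)$ to $(\ell,0)$, and its vectors sum to $w$.

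On the support of $\pi$, the edges form two disjoint paths with $\ell+1$ vertices each. The vertices $(0,0)$ and $(\ell,0)$ lie on different paths. The orthogonal complement of $\mathcal A(b)$ is spanned by the indicators of the two paths, and the projection of $w$ onto it has squared norm $1/(\ell+1)$. ∎

## Appendix C. Proof of Proposition 4

*Part 1.* Let $\varphi$ be the standard normal density. The Cauchy–Schwarz inequality gives
$$\|\nu*\varphi\|^2\le\int\frac{(\nu*\varphi)^2}\varphi=\iint e^{tt'}\,d\nu(t)\,d\nu(t')=\sum_{j>D}\frac{(\int t^j\,d\nu)^2}{j!}.$$
Each moment is at most $\|\nu\|\rho^j$ in absolute value.

*Part 2.* Let $D=\lceil8\ln m/\ln\ln m\rceil$. Extrapolation to $0$ from the nodes $t_i=(D+i)/(2D)$, $0\le i\le D$, gives a signed measure $\lambda=\sum_i\lambda_i\delta_{t_i}$ on $[\frac12,1]$. It agrees with $\delta_0$ on polynomials of degree at most $D$, and
$$|\lambda_i|=\frac{\prod_{j\ne i}(D+j)}{i!\,(D-i)!}\le\binom{2D}D\binom Di.$$
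Thus $\Lambda:=\|\lambda^+\|=1+\|\lambda^-\|\le8^D$. The probability measures
$$\mu_0=\lambda^+/\Lambda,\qquad\mu_1=(\delta_0+\lambda^-)/\Lambda$$
have equal moments up to order $D$, and $\mu_1(\{0\})\ge8^{-D}$.

We have $D!=m^{8-o(1)}$, while $(2/\sigma)^{2D}=m^{o(1)}$ for fixed $\sigma$. Part 1 therefore gives
$$\|(\mu_1-\mu_0)*\mathcal N(0,\sigma^2/4)\|\le m^{-4+o(1)}.$$

Take $n_0=8^D\lceil4\ln m\rceil=m^{o(1)}$ and $Q_0=\mu_0^{\otimes n_0}$. Let $Q_1$ be $\mu_1^{\otimes n_0}$ conditioned on having a zero coordinate. The excluded event has probability at most $(1-8^{-D})^{n_0}\le m^{-4}$. Hence, for large $m$,
$$\|(Q_1-Q_0)*\mathcal N(0,\tfrac{\sigma^2}4I)\|\le n_0\,m^{-4+o(1)}+2m^{-4}\le m^{-3}.\qquad∎$$
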